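# A topological barrier for score-based normalizing flows over long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based normalizing flows simulate a Fokker–Planck (FP) equation by training a velocity field to minimize a velocity-matching loss over a horizon $T$. We construct a planar FP equation with a smooth, confining, time-periodic drift for which this requires exponentially large models. Suppose that the continuous-time population loss per unit time must stay below a small constant for every initial density in a $C^r$ ball, $r\ge4$. Then $e^{\Theta(T)}$ bits are necessary and sufficient to specify the velocity field. The lower bound holds for every way of encoding the field and needs no quantitative bound on its derivatives. For multi-stage tanh networks of fixed depth with subexponential size and weights, a single smooth initial density is hard at all large integer horizons. The obstruction is topological: a small loss forces triples of particles to braid, and braiding amplifies errors in the initial score. After one independent Ornstein–Uhlenbeck coordinate is appended to the same equation, the number of bits stays bounded in $T$ at every fixed tolerance.

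## 1. Introduction

The FP equation describes the law of a diffusion, but it can be solved without noise. Particles that move with the drift minus a multiple of the score, the gradient of the log-density, have the same law as the diffusion at each time. This probability flow gives access to the density, the free energy and its dissipation.

Zhou, Osher and Li [1] compute the flow through a mean field control (MFC) problem. They write the velocity as the drift plus a tanh network, transport the score along trajectories, and minimize the squared velocity mismatch. Over long horizons they train one network per stage, so the model grows linearly with the horizon $T$. Their experiments include chaotic systems and a periodically forced particle system. Their convergence theorem treats one Euler step for an Ornstein–Uhlenbeck (OU) process, and they propose extending it to other dynamics and longer horizons.

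Any such extension needs a model in which the loss can be made small. The loss is only a mean square, so it leaves considerable freedom. A trained field may be compressible, may have very large gradients, and may depart from the exact field during a small fraction of the time. *Is this freedom enough to keep the loss per unit time small with a model of size polynomial in $T$?*

This work gives a negative answer for a confined planar diffusion stirred by two alternating vortices. Its FP solutions converge exponentially fast to an explicit density. Nevertheless, every velocity field with small loss amplifies errors in the initial score exponentially (Theorem 1). The field must therefore encode fine details of the initial density that the equation itself forgets. Over a $C^r$ ball of initial densities, this takes $e^{\Theta(T)}$ bits (Theorem 2). Networks of the type used in [1] fail unless their size or their weights are exponentially large (Theorem 3). Appending one OU coordinate removes the growth in $T$ (Theorem 4). All these results concern the continuous-time population loss.

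### Related work

The loss goes back to the self-consistency and score-based transport formulations in [2, 3, 4]. The estimates in [2, 3] bound the error of a flow by its residual. Zhou and Li [5] prove finite-time stability of a projected score dynamics in terms of its approximation residual. These results leave open how large a model must be for the residual to remain small. The counterexamples in [6, 7] concern Euler discretization. We know of no earlier lower bound on model size in terms of the horizon for this loss.

Our drift is a smooth version of Aref's blinking vortex [8]. It is known that braided stirring rods force exponential stretching [9] and gradient growth of passive scalars [10]. Here there are no rods, and the learned flow need not preserve any orbit. We therefore average a braid quasimorphism over triples of particles, following Gambaudo and Ghys [11]. The thin-annulus argument in Lemma 3 follows Ishida [12] and Brandenbursky and Marcinkowski [13]. The latter bound the topological entropy of an area-preserving map from below by such averages. Lemma 2 is a compressible version of the bounds on average braid length by kinetic energy in [14]. Drivas, Elgindi and Jeong [15] obtain *linear* gradient growth for incompressible flows that are close in an integral norm to a steady twisting flow.

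Theorem 1 gives *exponential* growth at finite times, in a norm weighted by the transported density. It allows compressible, nonperiodic flows that are close to the reference flow only on average. Theorem 4 is motivated by the finite diameter of the volume-preserving diffeomorphism group of the three-dimensional cube [16], which contrasts with the planar case [17]. Extra coordinates were used against a different topological limitation of neural ODEs in [18].

Section 2 sets up the equation and the objective, and Section 3 states the results. Section 4 proves the amplification theorem. Section 5 derives the complexity bounds. Routine estimates are proved in the Appendix.

## 2. Theoretical background

We write $\nabla f$ for the Jacobian matrix of a vector field, $x^\perp$ for the counterclockwise rotation of $x$ by a right angle, and $e_1=(1,0)$. The norm $\|g\|_{C^r}$ is the largest supremum of a partial derivative of order at most $r$. A density and its measure are denoted by the same symbol.

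### 2.1. A stirred Fokker–Planck equation

Fix $\varepsilon>0$ and a smooth function $V$ on $\mathbb R^2$ that vanishes on $Q=[-4,4]^2$ and equals $|x|^2/2$ outside a bounded set. Let $\mu$ be the probability density proportional to $e^{-V/\varepsilon}$. Let $D_1,D_2$ be the open unit discs centered at $c_1=(-\frac12,0)$ and $c_2=(\frac12,0)$. Set
$$
p=3\,\mu(D_1\cap D_2)\,\mu(D_1\setminus D_2)\,\mu(D_2\setminus D_1),\qquad
S=\bigcup_{i=1,2}\{1\le|x-c_i|\le1+\kappa\},
$$
where $\kappa\in(0,1)$ is so small that $\mu(S)\le p/1000$.

Choose a smooth $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[1+\kappa,\infty)$. Choose a smooth 1-periodic $\alpha\ge0$, supported in $(0,\frac12)+\mathbb Z$, with $\int_0^1\alpha=2\pi$. Define
$$
u(t,x)=2\alpha(t)\,\omega(|x-c_1|)(x-c_1)^\perp-\alpha(t+\tfrac12)\,\omega(|x-c_2|)(x-c_2)^\perp .
$$
In the first half of each period, $D_1$ makes two rigid counterclockwise turns. In the second half, $D_2$ makes one clockwise turn. We study
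$$
\partial_t\rho^*+\nabla\cdot(\rho^*b)=\varepsilon\Delta\rho^*,\qquad b=-\nabla V+u. \tag{1}
$$
Since $\nabla\cdot u=0$ and $u\cdot\nabla V=0$, the flow of $u$ preserves both area and $\mu$. In particular, $\mu$ is a stationary solution of (1).

### 2.2. The mean field control objective

A velocity field $f$ is *admissible* if, on each closed interval of some finite partition of $[0,T]$, it is continuous with continuous and bounded first and second spatial derivatives. These bounds may be arbitrarily large. An initial density is *$A$-regular* if it is positive and $C^1$, its score grows at most linearly, and $\rho_0\le A\mu$.

Let $\Phi_t$ be the flow of $f$. Let $x_0\sim\rho_0$ and $x_t=\Phi_t(x_0)$, and let $\rho_t$ be the density of $x_t$. The score $s_t=\nabla\log\rho_t(x_t)$ satisfies
$$
\dot s_t=-\nabla f(t,x_t)^\top s_t-\nabla(\nabla\cdot f)(t,x_t). \tag{2}
$$
The MFC objective of [1] is
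$$
L_T(f;\rho_0)=\int_0^T\mathbb E\,\big|f(t,x_t)-b(t,x_t)+\varepsilon s_t\big|^2\,\mathrm dt .
$$
Put $w=f-u$ and
$$
W(t)=\int|w|^2\rho_t,\qquad I(t)=\int\Big|\nabla\log\frac{\rho_t}{\mu}\Big|^2\rho_t,\qquad H(t)=\int\rho_t\log\frac{\rho_t}{\mu}.
$$
The potential $V$ is a bounded perturbation of $|x|^2/2$. By the Holley–Stroock principle [19], $\mu$ therefore satisfies a logarithmic Sobolev inequality
$$
H(t)\le C\,I(t). \tag{3}
$$
The next identity is the analogue of [5, (4.3)], with $\mu$ as the reference solution.

**Proposition 1 (Energy identity).** *If $f$ is admissible and $\rho_0$ is $A$-regular, then $H'=\int w\cdot\nabla\log(\rho_t/\mu)\,\rho_t$ and*
$$
L_T(f;\rho_0)=\int_0^T(W+\varepsilon^2I)\,\mathrm dt+2\varepsilon\big(H(T)-H(0)\big).
$$

### 2.3. Initial densities and exact flows

Fix an integer $r\ge4$. Let $\mathcal G_r$ be the set of $\mathbb Z^2$-periodic functions with $\|g\|_{C^r}\le1$, and put
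$$
\rho^g=e^g\mu\Big/\int e^g\mu .
$$
For $g\in\mathcal G_r$ we have $e^{-2}\le\rho^g/\mu\le e^2$, so these densities are $e^2$-regular.

**Proposition 2 (Exact flows).** *There is $\Lambda>0$ with the following property. For $g\in\mathcal G_r$, the solution of (1) starting from $\rho^g$ satisfies $e^{-2}\le\rho^*/\mu\le e^2$. Its velocity $f^g=b-\varepsilon\nabla\log\rho^*$ is admissible and $\Lambda$-Lipschitz at all times. For $g,\tilde g\in\mathcal G_r$,*
$$
L_T(f^{\tilde g};\rho^g)\le\varepsilon^2Te^{2\Lambda T}\|\nabla(g-\tilde g)\|_\infty^2. \tag{4}
$$

Along an exact flow, Proposition 1 gives $H'=-\varepsilon I$. By (3), the solutions of (1) thus converge to $\mu$ exponentially fast in relative entropy.

## 3. Main results

By (2), an error $e_1$ in the initial score evolves according to
$$
\dot\xi_t=-\nabla f(t,x_t)^\top\xi_t,\qquad \xi_0=e_1 .
$$

**Theorem 1 (Small loss forces amplification).** *For equation (1) there are $\eta_0,c\in(0,1)$ with the following property. For every $A\ge1$ there are $T_0$ and $\delta>0$, with $1/\delta\in\mathbb N$, such that the following holds for $T\ge T_0$. If $\rho_0$ is $A$-regular, $f$ is admissible and $L_T(f;\rho_0)\le\eta_0T$, then every continuous $\gamma:\mathbb R\to[0,\infty)$ satisfies*
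$$
\int_0^T\mathbb E\big[\gamma(e_1\cdot x_0)^2\,|\xi_t|^2\big]\,\mathrm dt\ \ge\ e^{cT}\Big(\inf_J\int_J\gamma\Big)^2 .
$$
*The infimum is over intervals $J\subset[-1/\delta,1/\delta]$ of length $\delta$.*

We measure model size without reference to an architecture. Let $B(T,\eta)$ be the least value of $\log_2|\mathcal F|$ over finite families $\mathcal F$ of admissible fields such that
$$
\min_{f\in\mathcal F}L_T(f;\rho^g)\le\eta T\qquad\text{for every }g\in\mathcal G_r .
$$
The family may depend on $b,\varepsilon,T$ and $\eta$ in any way. A model whose field is determined by its stored parameters needs at least $B(T,\eta)$ bits to reach this tolerance, however it is trained.

**Theorem 2 (Exponential complexity).** *There is $C$ such that, for each $\eta\in(0,\eta_0]$ and all sufficiently large $T$,*
$$
e^{cT/(5r)}\le B(T,\eta)\le e^{CT}.
$$

The hard initial density can be chosen smooth and independent of the horizon.

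**Theorem 3 (One smooth initial density).**

*(a) For $n\in\mathbb N$, let $\mathcal F_n$ be a finite family of admissible fields on $[0,n]$, with $\log|\mathcal F_n|\le e^{o(n)}$. Then there is $g\in\mathcal G_r\cap C^\infty$ such that $\min_{f\in\mathcal F_n}L_n(f;\rho^g)>\eta_0n$ for all large $n$.*

*(b) For each $n$, fix a partition of $[0,n]$ into stages and one tanh network architecture in $(t,x)$ for each stage, with depth bounded independently of $n$. Let $\mathcal N_\theta$ be the resulting field. Suppose that it has at most $P_n$ real parameters in total, each in $[-P_n,P_n]$, where $P_n=e^{o(n)}$. Then there is $g\in\mathcal G_r\cap C^\infty$ such that*
$$
\inf_\theta L_n(b+\mathcal N_\theta;\rho^g)\ge\eta_0n/2\qquad\text{for all large }n.
$$

Finally, consider the FP equation on $\mathbb R^2\times\mathbb R$ with drift $(b(t,x),-y)$, noise level $\varepsilon$, and initial densities $\rho^g\otimes N(0,\varepsilon)$. Its solution is $\rho^*\otimes N(0,\varepsilon)$, so it contains the same information as (1). Define $\widehat B(T,\eta)$ as above, with admissible fields on $\mathbb R^3$.

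**Theorem 4 (One more coordinate removes the barrier).** *For every $\eta>0$, we have $\sup_{T\ge1}\widehat B(T,\eta)<\infty$. The same holds for the planar complexity when $u$ is replaced by $0$.*

We make two remarks. First, let $f^*$ and $s^*$ be the exact velocity and score. The residual in $L_T$ equals $(f-f^*)+\varepsilon(s-s^*)$. Hence the models in Theorem 3 cannot approximate both the velocity and the score in time-averaged mean square.

Second, replacing $b$ by $b'$ changes $\sqrt{L_T/T}$ by at most $\|b-b'\|_\infty$. The lower bound in Theorem 2 therefore holds with tolerance $\eta_0/4$ for every drift $b'$ with $\|b-b'\|_\infty\le\sqrt{\eta_0}/2$.

## 4. Amplification of score errors

### 4.1. Braids of three particles

Identify $\mathbb R^2$ with $\mathbb C$, and let $X$ be the space of triples $z=(z_1,z_2,z_3)$ of distinct points. Write $\triangle(z)$ for the boundary of the triangle with these vertices. The *shape* of $z$ is
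$$
\zeta=\frac{z_2-z_1}{z_3-z_1}\in\mathbb C\setminus\{0,1\}.
$$
The triple is collinear exactly when $\zeta$ is real. The intervals $(-\infty,0)$, $(0,1)$ and $(1,\infty)$ correspond to the middle point being $z_1$, $z_2$ and $z_3$. We label them $1,2,3$.

The universal cover of $\mathbb C\setminus\{0,1\}$ is the hyperbolic plane. The upper and lower half-planes lift to the ideal triangles of the Farey tessellation, which we call *tiles*. The adjacency graph of the tiles is a trivalent tree.

Let $\beta$ be a path in $X$ with noncollinear endpoints. Lift its shape, and take the geodesic in the tree from its first tile to its last. In each intermediate tile, the entry and exit edges share a vertex. Record $\mathsf L$ if this vertex lies on the left and $\mathsf R$ if it lies on the right. The resulting word is the cutting sequence of [20]. Define
$$
d(\beta)=\text{length of the geodesic},\qquad k(\beta)=\#\mathsf{LR},\qquad q(\beta)=\#\mathsf{LLLR}-\#\mathsf{LRRR},
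$$
where $\#$ counts occurrences in the word. These numbers depend only on the homotopy class of the shape path with fixed endpoints. They do not depend on the labels of the points, since relabeling acts on $\zeta$ by a Möbius map preserving $\{0,1,\infty\}$.

The function $q$ is a counting quasimorphism in the sense of Brooks [21]. It satisfies
$$
|q|\le k\le d,\qquad |q(\beta_1\beta_2)-q(\beta_1)-q(\beta_2)|\le12. \tag{5}
$$
The first inequality holds because each $\mathsf{LLLR}$ ends with $\mathsf{LR}$ and each $\mathsf{LRRR}$ begins with it. For the last, reversing a geodesic reverses its word and exchanges $\mathsf L$ with $\mathsf R$, so it changes the sign of $q$. Cutting a geodesic at a tile changes the total count by at most $4$. The geodesics between three tiles form a tripod, and cutting all three at its center gives (5).

We also need an upper bound on $d$. Let $\mathcal A=\det(z_2-z_1,z_3-z_1)$. Each tile of the geodesic separates the earlier tiles from the later ones, so the lifted path visits them in order. Adjacent tiles have opposite signs of $\mathcal A$. Hence
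$$
\mathcal A\text{ takes nonzero values of alternating signs at }d(\beta)+1\text{ successive times.} \tag{6}
$$

**Lemma 1 (Braiding stretches lines).** *Let $\Phi$ be the flow of an admissible field, and suppose that $\beta(s)=\Phi_s(z)$, $0\le s\le t$, has noncollinear endpoints. Let $\ell$ be a line that meets $\triangle(z)$ and avoids its vertices. Then $\Phi_t(\ell)$ meets $\triangle(\beta(t))$ in at least $2^{k(\beta)}$ points.*

*Proof.* For $z\in X$, let $E_z$ be the double cover of the plane branched at $z_1,z_2,z_3$. It is a once-punctured torus. These surfaces form a bundle over $X$. Over the universal cover of $X$ we may therefore identify all the groups $H_1(E_z;\mathbb Z)\cong\mathbb Z^2$, together with their intersection forms. Along $\beta$, this identification is induced by the continuous lift of $\Phi_s$ to the double covers.

Let $\{i,j,l\}=\{1,2,3\}$. As long as $z_l\notin[z_i,z_j]$, the preimage of $[z_i,z_j]$ is a simple closed curve whose class $\pm v_l$ is locally constant. The three classes thus depend only on the tile. Attach $\pm v_l$ to the vertex of the tile at which $z_i$ and $z_j$ collide. Across an edge with middle point $z_l$, the classes $\pm v_i$ and $\pm v_j$ do not change. Adjacent tiles therefore assign the same classes to their two common vertices.

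For a noncollinear triple, any two of the three curves cross exactly once, over their common branch point. Any two of the classes then form a basis, and $v_l=\pm v_i\pm v_j$. The product
$$
\langle v_1,v_2\rangle\langle v_2,v_3\rangle\langle v_3,v_1\rangle=\pm1
$$
does not depend on the choice of signs. It is locally constant, and reflecting the triangle reverses it. It therefore takes opposite values on adjacent tiles. Consequently, the two vertices opposite an edge with classes $\pm v_i,\pm v_j$ carry $\pm(v_i+v_j)$ and $\pm(v_i-v_j)$, in some order.

Lift $\ell$ to a properly embedded line in $E_z$. Intersection with it defines a homomorphism $\lambda:\mathbb Z^2\to\mathbb Z$. Give each vertex with class $\pm v$ the weight $|\lambda(v)|$. The two vertices opposite an edge with weights $a,a'$ then have weights $a+a'$ and $|a-a'|$.

The first tile has weights $0,1,1$, and each is the absolute difference of the other two. By induction, whenever the geodesic crosses an edge with left and right weights $(a,a')$, the vertex behind has weight $|a-a'|$ and the vertex ahead has weight $a+a'$. The letters $\mathsf L$ and $\mathsf R$ thus replace $(a,a')$ by $(a,a+a')$ and $(a+a',a')$, respectively. The sum $a+a'$ is at least $1$ and never decreases. Each occurrence of $\mathsf{LR}$ turns it into $3a+2a'$, which at least doubles it. The last tile therefore has a vertex of weight at least $2^{k(\beta)}$.

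This weight is the absolute intersection number of a lift of $\Phi_t(\ell)$ with the preimage of one side of $\triangle(\beta(t))$. It is at most the number of points in which $\Phi_t(\ell)$ meets that side. ∎

The next lemma bounds the rate of braiding by quantities that the loss controls.

**Lemma 2 (Rate of braiding).** *Let $y(s)$, $s\in[t_0,t_1]$, be a random piecewise $C^1$ path in the plane with marginal densities $\sigma_s\in W^{1,1}$. Suppose that three independent copies almost surely do not collide, and let $\beta$ be their path in $X$. Then*
$$
\mathbb E\,d(\beta)\le3\int_{t_0}^{t_1}\mathbb E|\dot y(s)|\;\|\nabla\sigma_s\|_{L^1}\,\mathrm ds .
$$

*Proof.* By (6),
$$
d(\beta)\le\liminf_{a\downarrow0}\frac1{2a}\int_{t_0}^{t_1}|\dot{\mathcal A}|\,\mathbf 1_{\{|\mathcal A|<a\}}\,\mathrm ds .
$$
Differentiating the determinant and using the triangle inequality gives $|\dot{\mathcal A}|\le\sum_{i\ne j}|\dot y_i|\,|y_j-y_i|$.

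Condition on the paths $y_i$ and $y_j$. The event $|\mathcal A|<a$ places the third point in a strip of width $2a/|y_j-y_i|$. Every one-dimensional marginal of $\sigma_s$ is bounded by $\frac12\|\nabla\sigma_s\|_{L^1}$. Hence
$$
\mathbb E\big[|\dot y_i|\,|y_j-y_i|\,\mathbf 1_{\{|\mathcal A|<a\}}\big]\le a\,\mathbb E|\dot y|\,\|\nabla\sigma_s\|_{L^1}.
$$
Sum over the six ordered pairs and apply Fatou's lemma. ∎

### 4.2. Braiding by the two vortices

Let $\Psi_{s,t}$ be the flow of $u$ from time $s$ to time $t$. Let $\beta^z_t$ be the path $s\mapsto\Psi_{0,s}(z)$, $0\le s\le t$.

**Lemma 3.** *For each $t\ge0$ and almost every $z$, we have $d(\beta_t^z)\le300\lceil t\rceil$. For each integer $m\ge1$,*
$$
\int q(\beta^z_m)\,\mathrm d\mu^{\otimes3}(z)\ge pm .
$$

*Proof.* *Step 1.* We bound $d$. During a half-period, the three points move on concentric circles. Use the rotation angle of the inner disc as the parameter. The angular speeds are then constants in $[0,1]$, so $\mathcal A$ is a sum of three sinusoids with frequencies $\nu_i\in[0,1]$. In particular, $\prod_{i=1}^3(\partial^2+\nu_i^2)\mathcal A=0$.

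Suppose that $\mathcal A$ has six zeros in an interval of length $1/3$. Rolle's theorem gives $\|\mathcal A^{(j)}\|_\infty\le\frac13\|\mathcal A^{(j+1)}\|_\infty$ there for $0\le j\le5$. The differential equation then gives
$$
\|\mathcal A^{(6)}\|_\infty\le\big(\tfrac39+\tfrac3{81}+\tfrac1{729}\big)\|\mathcal A^{(6)}\|_\infty .
$$
This forces $\mathcal A\equiv0$, which happens only for a null set of $z$. The angle ranges over $4\pi$ in the first half-period and $2\pi$ in the second. There are thus at most $5(38+19)<300$ zeros per period, and (6) gives the first claim.

*Step 2.* We compute $q$ when $z$ is noncollinear and has no point in $S$. Each half-period is then a loop. If the rotating disc contains none or all of the points, the shape is constant. If it contains one point, the loop is contractible.

Suppose that it contains exactly two. The space of pairs of distinct points in a disc is homotopy equivalent to a circle. The loop is therefore homotopic to one in which the second point slides along the segment toward the first, circles it, and slides back. It circles twice counterclockwise for $D_1$ and once clockwise for $D_2$. The shape winds around the puncture at which this pair collides.

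Unless $D_1$ and $D_2$ each contain exactly two points and these pairs differ, the whole shape path is homotopic to a power of one such loop. Its word then uses only one letter, and $q=0$.

In the remaining case, relabel so that $z_1\in D_1\cap D_2$, $z_2\in D_1\setminus D_2$ and $z_3\in D_2\setminus D_1$. Up to homotopy, in each period $\zeta$ runs twice counterclockwise around a small circle centered at $0$, then once counterclockwise around a large one, moving radially in between. It crosses the real intervals in the order $(121213)^m$ if $\operatorname{Im}\zeta>0$, and $(212131)^m$ otherwise. No label is repeated consecutively, so the lift follows the geodesic.

A step between $1$ and $2$ has the vertex $0$ on its left. A step between $1$ and $3$ has $\infty$ on its right. The word is therefore $(\mathsf{LLLLRR})^m$ or $(\mathsf{LLLRRL})^m$ with the last letter deleted, and $q=m$.

*Step 3.* The triples with $q=m$ found in Step 2 have measure at least $2p-3\mu(S)$. Triples with a point in $S$ have measure at most $3\mu(S)$, and $q\ge-300m$ on them. The integral is thus at least $(2p-903\mu(S))m\ge pm$. ∎

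### 4.3. Proof of Theorem 1

Fix an integer $m\ge200/p$ and put $p_1=p/6000$. Below, $C$ denotes constants that depend only on $b$, $\varepsilon$ and $m$. We impose finitely many smallness conditions on $\eta_0$, none involving $A$. We then take $T_0$ large.

*Step 1.* We extract the bounds given by the loss. Since $H(0)\le\log A$ and $H(T)\ge0$, Proposition 1 gives, for $T\ge T_0$,
$$
\int_0^T(W+I)\,\mathrm dt\le C\eta_0T. \tag{7}
$$
The times $t\in[T/2,T]$ with $I(t)\le C\eta_0$ therefore have measure at least $T/4$. Fix such a $t$, and put $n=\lfloor t/m\rfloor\ge T/(4m)$. Let $t_j=jm$ for $0\le j\le n$, and $t_{n+1}=t$.

We have $|H'|\le W+I$. Together with (3), this gives $H(t_j)\le C\int_{t_j}^{t_j+1}(W+I)$ for $j<n$. By Pinsker's inequality, Cauchy–Schwarz and (7),
$$
\sum_{j<n}\|\rho_{t_j}-\mu\|_{L^1}\le C\sqrt{\eta_0}\,n. \tag{8}
$$
Since $\int e^{|x|^2/(4\varepsilon)}\mu<\infty$, the variational formula for relative entropy gives $\int|x|^2\rho_s\le C(1+H(s))$. Using (3) again,
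$$
\|\nabla\rho_s\|_{L^1}\le\sqrt{I(s)}+\int|\nabla\log\mu|\,\rho_s\le C\big(1+\sqrt{I(s)}\big). \tag{9}
$$

*Step 2.* We show that the learned flow braids a fixed fraction of all triples. Let $z(s)$ consist of three independent particles of this flow, and let $\beta$ be their path on $[0,t]$. Consider the map
$$
(s,s')\mapsto\Psi_{s,s'}(z(s)),\qquad t_j\le s\le s'\le t_{j+1}.
$$
On the diagonal it is the piece of $\beta$ over $[t_j,t_{j+1}]$. This piece is therefore homotopic to $\beta^{z(t_j)}_{t_{j+1}-t_j}$ followed by
$$
\beta_j':\ s\mapsto\Psi_{s,t_{j+1}}(z(s)).
$$
All endpoints involved are almost surely noncollinear.

The path $\beta_j'$ consists of independent copies of $y(s)=\Psi_{s,t_{j+1}}(x_s)$, whose velocity is $\nabla\Psi_{s,t_{j+1}}(x_s)\,w(s,x_s)$. Over times at most $m$, the maps $\Psi$ preserve area and are uniformly bi-Lipschitz. Thus $\mathbb E|\dot y|\le C\sqrt W$, and the density $\sigma_s$ of $y(s)$ satisfies $\|\nabla\sigma_s\|_{L^1}\le C\|\nabla\rho_s\|_{L^1}$. Put $N=\sum_{j\le n}d(\beta_j')$. Lemma 2, (9) and (7) yield
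$$
\mathbb EN\le C\int_0^T\sqrt W\,\big(1+\sqrt I\big)\,\mathrm ds\le C\sqrt{\eta_0}\,n .
$$
For small $\eta_0$, it follows that $\Pr(N>n)\le p_1$.

Put $\Sigma=\sum_{j<n}q(\beta_m^{z(t_j)})$. Lemma 3 and (8) give $\Sigma\le300mn$ and, for small $\eta_0$,
$$
\mathbb E\Sigma\ge pmn-900m\sum_{j<n}\|\rho_{t_j}-\mu\|_{L^1}\ge\tfrac34pmn .
$$
Hence $\Pr(\Sigma\ge pmn/2)\ge p/1200=5p_1$. Note that $pmn/2\ge100n$.

Apply (5) to the $2(n+1)$ pieces of $\beta$. For large $T$, with probability at least $4p_1$,
$$
k(\beta)\ge q(\beta)\ge\Sigma-300m-N-24(n+1)\ge n. \tag{10}
$$

*Step 3.* We turn braiding into large line integrals. Choose $\delta$, with $1/\delta\in\mathbb N$, so that the following event has probability at least $1-p_1$: the projection of $\triangle(z(0))$ on the first axis contains an interval $J\subset[-1/\delta,1/\delta]$ of length $\delta$. Since $\rho_0^{\otimes3}\le A^3\mu^{\otimes3}$, one $\delta$ works for all $A$-regular densities.

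Let $h=e_1\cdot\Phi_t^{-1}$, so that $\nabla h(x_t)=\xi_t$. Put
$$
G=\gamma(h)|\nabla h|,\qquad\Gamma=\inf_J\int_J\gamma .
$$
The level set $\{h=a\}$ is the image of a vertical line under $\Phi_t$. If both the event above and (10) hold, the one-dimensional area formula and Lemma 1 give
$$
\int_{\triangle(z(t))}G\ \ge\ \int_J\gamma(a)\,\#\big(\triangle(z(t))\cap\{h=a\}\big)\,\mathrm da\ \ge\ 2^n\Gamma .
$$
Here and below, integrals over $\triangle$ are with respect to arc length. The set
$$
\mathcal Z=\Big\{z:\int_{\triangle(z)}G\ge2^n\Gamma\Big\}
$$
therefore satisfies $\rho_t^{\otimes3}(\mathcal Z)\ge3p_1$.

*Step 4.* We show that this growth cannot be confined to regions of low density. Fix a disc $D$ with $\mu^{\otimes3}(D^3)\ge1-p_1$. By (3) and the choice of $t$, we have $\|\rho_t-\mu\|_{L^1}\le C\sqrt{\eta_0}$. For small $\eta_0$ this gives $\mu^{\otimes3}(\mathcal Z\cap D^3)\ge p_1$. Thus $\mathcal Z\cap D^3$ has Lebesgue measure at least $2c_0$, where $c_0=p_1/(2\|\mu\|_\infty^3)$.

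Every Borel function $F\ge0$ satisfies
$$
\int_{D^3}\Big(\int_{\triangle(z)}F\Big)\mathrm dz\le C\int_DF. \tag{11}
$$
To see this, parametrize a side as $(1-\tau)z_i+\tau z_j$. Change variables in $z_j$ when $\tau\ge\frac12$, and in $z_i$ otherwise. The Jacobian factor is at most $4$.

Let $\psi=\sqrt{\rho_t/\mu}-1$. The squared Hellinger distance is at most the relative entropy, so
$$
\int(\psi^2+|\nabla\psi|^2)\mu\le H(t)+\tfrac14I(t)\le C\eta_0 .
$$
Moreover, $\max_{\triangle(z)}|\psi|\le|\psi(z_1)|+\int_{\triangle(z)}|\nabla\psi|$. Since $\mu$ is bounded below on $D$, (11) shows that the integral of this maximum over $D^3$ is at most $C\sqrt{\eta_0}$. For small $\eta_0$, the maximum therefore exceeds $\frac12$ only on a set of measure at most $c_0$. Off that set, $\rho_t\ge\mu/4$ on all of $\triangle(z)$.

Apply (11) to $F=G\,\mathbf 1_{\{\rho_t\ge\mu/4\}}$. We obtain
$$
c_0\,2^n\Gamma\le C\int G\rho_t\le C\Big(\mathbb E\big[\gamma(e_1\cdot x_0)^2|\xi_t|^2\big]\Big)^{1/2}.
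$$
Square this inequality and integrate over the times selected in Step 1. Since $4^n\ge e^{T/(3m)}$, the theorem follows with $c=1/(3m)$ and $T_0$ large. ∎

## 5. Complexity analysis

We first show that one field cannot serve two initial densities that differ by a small stripe pattern. Let $\delta$ be given by Theorem 1 with $A=e^2$.

**Lemma 4 (Separation).** *Let $g,\tilde g\in\mathcal G_r$ satisfy $\tilde g(x)-g(x)=\phi(e_1\cdot x)$, where $\phi$ is $\delta$-periodic. Suppose that one admissible field has loss at most $\eta_0T$ for both $\rho^g$ and $\rho^{\tilde g}$. If $T$ exceeds a threshold depending only on $b$ and $\varepsilon$, then $\int_0^\delta|\phi'|\le e^{-cT/3}$.*

*Proof.* The ratio of two densities transported by the same field is constant along trajectories. The two scores at $x_t$ therefore differ by $\phi'(e_1\cdot x_0)\xi_t$, and the two residuals differ by $\varepsilon$ times this vector. Since $\rho^g\le e^4\rho^{\tilde g}$, taking $x_0\sim\rho^g$ gives
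$$
\varepsilon^2\int_0^T\mathbb E\big[\phi'(e_1\cdot x_0)^2|\xi_t|^2\big]\,\mathrm dt\le2(1+e^4)\eta_0T .
$$
By Theorem 1 with $\gamma=|\phi'|$, the left side is at least $\varepsilon^2e^{cT}\big(\int_0^\delta|\phi'|\big)^2$. ∎

Fix a nonzero $\varphi\in C_c^\infty(0,1)$. For $M\in\mathbb N$ and $\sigma\in\{0,1\}^{\mathbb Z/M\mathbb Z}$, put
$$
g_{T,M,\sigma}(x)=e^{-cT/4}\sum_{i\in\mathbb Z}\sigma_i\,\varphi\Big(\frac{M}{\delta}\,e_1\cdot x-i\Big).
$$
These functions are $\delta$-periodic in the first coordinate, and for every $j$,
$$
\|g_{T,M,\sigma}\|_{C^j}\le C_j\,e^{-cT/4}M^j. \tag{12}
$$
For distinct $\sigma$, the difference has variation at least $e^{-cT/4}\|\varphi'\|_{L^1}$ over a period. For large $T$, this exceeds the bound in Lemma 4.

### 5.1. Proof of Theorem 2

Take $M=\lceil e^{cT/(5r)}\rceil$. For large $T$, all $2^M$ functions $g_{T,M,\sigma}$ belong to $\mathcal G_r$ by (12). By Lemma 4, no field serves two of them. Hence $B(T,\eta)\ge M$.

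For the upper bound we use the Kolmogorov–Tikhomirov estimate [22]. For $0<a<1$, the set $\mathcal G_r$ has an $a$-net in the $C^1$ norm with at most $\exp(Ca^{-2/(r-1)})$ elements. Take $a=e^{-2\Lambda T}$, and let $\mathcal F$ consist of the exact fields of the net points. By (4), every $g\in\mathcal G_r$ is served with loss at most $CTe^{-2\Lambda T}$, which is at most $\eta T$ for large $T$. Finally, $\log|\mathcal F|\le Ce^{4\Lambda T/(r-1)}$. ∎

### 5.2. Proof of Theorem 3

(a) Put $M_n=\lceil\log_2|\mathcal F_n|\rceil+n=e^{o(n)}$. Choose independent uniform strings $\sigma^{(n)}$ of length $M_n$, and set
$$
g=\sum_{n\ge n_0}g_{n,M_n,\sigma^{(n)}} .
$$
By (12), the series converges in every $C^j$. If $n_0$ is large, then $g\in\mathcal G_r$ for all choices of the strings.

Condition on all strings except $\sigma^{(n)}$. By Lemma 4, each $f\in\mathcal F_n$ satisfies $L_n(f;\rho^g)\le\eta_0n$ for at most one value of $\sigma^{(n)}$. The probability that some member of $\mathcal F_n$ does so is at most $|\mathcal F_n|2^{-M_n}\le2^{-n}$. By the Borel–Cantelli lemma, almost every $g$ has the required property.

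(b) Appendix A.3 shows that the parameters can be rounded to a finite grid of log-cardinality $e^{o(n)}$, changing $\sqrt{L_n}$ by at most $1$ for every $g\in\mathcal G_r$. Apply (a) to the rounded families. For large $n$, every $\theta$ then satisfies $\sqrt{L_n}\ge\sqrt{\eta_0n}-1\ge\sqrt{\eta_0n/2}$. ∎

### 5.3. Proof of Theorem 4

Let $\hat\mu=\mu\otimes N(0,\varepsilon)$ and $\hat u=(u,0)$. We use the extra coordinate to undo the stirring from time to time at small cost.

*Step 1.* We construct a measure-preserving map that shrinks horizontal slices. Replace $y$ by its Gaussian distribution function. Then $\hat\mu$ is a constant multiple of volume on $U=(-4,4)^2\times(0,1)$. The support of $u$ lies in $(-3,3)^2$.

Fix $n\ge3$. Divide $Q$ into $n^2$ equal squares $Q_j$, and $(0,1)$ into $n^2$ equal intervals $J_j$. Let $J_j'\subset J_j$ be the closed concentric interval of relative length $1-1/n$. The affine map from $Q\times J_j$ onto $Q_j\times(0,1)$ with linear part
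$$
\operatorname{diag}(1/n,\,1/n,\,n^2)
$$
preserves volume. These maps send the disjoint boxes $[-3,3]^2\times J_j'$ to disjoint boxes in $U$.

They extend from these boxes to a compactly supported volume-preserving diffeomorphism $\Theta$ of $U$, isotopic to the identity through such maps. Indeed, the disc theorem [23] gives a compactly supported diffeomorphism, isotopic to the identity, that agrees with the affine maps near the boxes. Moser's theorem [24] applies to two volume forms on a connected manifold whose difference is compactly supported with integral zero. It provides a compactly supported isotopy carrying one to the other, which depends smoothly on the forms and is trivial when they agree. Applied on the connected complement of the boxes, it makes the extension volume-preserving. Applied on $U$ at each time, it makes the whole isotopy volume-preserving.

*Step 2.* We construct a periodic flow whose velocity $v$ is close to $\hat u$ on average. Choose a smooth $\chi(y)\in[0,1]$, supported in $\bigcup_jJ_j'$ and equal to $1$ on a set of length at least $1-2/n$. Let $F_t$ be the flow of $(\chi u,0)$, which preserves volume and is supported in the boxes. Let $\tau$ be a multiple of $n$. Repeat the following cycle.

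1. Follow $F_t$ for time $\tau$.
2. Apply the isotopy from the identity to $\Theta$ in unit time.
3. Follow $\Theta\circ F_{\tau-ns}$ for $0\le s\le\tau/n$.
4. Reverse the isotopy in unit time.

The cycle has integer length, preserves $\hat\mu$, and ends at the identity. Its velocity is piecewise smooth and compactly supported. In phase 3, the factor $n$ from the speed-up cancels the factor $1/n$ from $\nabla\Theta$, so $v$ is horizontal and $|v|\le\|u\|_\infty$. Over one cycle, in the original coordinates,
$$
\iint|v-\hat u|^2\hat\mu\le\Big(\frac2n+\frac4n\Big)\tau\|u\|_\infty^2+C_n,
$$
where $C_n$ does not depend on $\tau$. Choose $n$ and then $\tau$ so that the time average is at most $\eta/(8e^6)$. By periodicity, the flow maps of $v$ between any two times have a common Lipschitz constant $K$.

*Step 3.* We follow an exact flow until it is near equilibrium, and then switch to $v$. Fix a large $t_1$ and let $\tilde g\in\mathcal G_r$. The relative Fisher information $\tilde I$ of its exact solution satisfies $\varepsilon\int_0^\infty\tilde I\le2$. Hence $\tilde I(t_0)\le2/(\varepsilon t_1)$ for some $t_0\le t_1$. Use the field $(f^{\tilde g},0)$ before $t_0$ and $v$ afterwards.

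Apply this field to $\rho^g\otimes N(0,\varepsilon)$, where $g\in\mathcal G_r$ and $\|\nabla(g-\tilde g)\|_\infty\le a$. Up to time $t_0$, the ratio of the transported density to the exact solution for $\tilde g$ is constant along trajectories. Thus
$$
\rho_{t_0}\le e^6\hat\mu,\qquad I(t_0)\le\frac{4e^4}{\varepsilon t_1}+2e^{2\Lambda t_1}a^2,
$$
where $I$ is now taken relative to $\hat\mu$. After $t_0$, the ratio $\rho_t/\hat\mu$ is transported by $v$. Therefore $\rho_t\le e^6\hat\mu$ and $I(t)\le K^2I(t_0)$. The residual is $(v-\hat u)+\varepsilon\nabla\log(\rho_t/\hat\mu)$.

Choose $t_1$ and then $a$ so that $2\varepsilon^2K^2I(t_0)\le\eta/4$ and, by (4), the loss before $t_0$ is at most $1$. The total loss is at most $\eta T/2+C_\eta$. A finite net in $\mathcal G_r$, independent of $T$, therefore serves all $T\ge2C_\eta/\eta$. For the remaining bounded range of $T$, (4) provides another finite family.

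For the planar equation with $u=0$, Propositions 1 and 2 hold with the same proofs, and Step 3 applies with $v=0$. ∎

## 6. Conclusion and discussions

A guarantee of small loss with polynomial model size cannot hold for all smooth, confining, time-periodic drifts and smooth initial densities, even in the plane. This limits any extension of the convergence analysis in [1] to long horizons. Splitting the horizon into stages does not help, because Theorems 2 and 3 count the parameters of all stages together. For our example, enlarging the state space does help.

The results have several limitations. They concern the continuous-time population loss, and they do not say that the density alone is hard to approximate. They assume that the field is determined by stored parameters, so they exclude architectures that evaluate $\rho_0$ inside the velocity field. The constants are small and have not been optimized. The upper bounds assert the existence of finite families and do not provide training algorithms. Finally, our drift depends periodically on time. We leave open the optimal exponent in Theorem 2 and the growth of $B(T,\eta)$ for autonomous drifts.

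## Appendix A. Derivation of auxiliary estimates

### A.1. Proof of Proposition 1

Grönwall's inequality and (2) give $|x_t|+|s_t|\le C(1+|x_0|)$ on $[0,T]$, with $C$ depending on $f$ and $\rho_0$. All expectations below are therefore finite, and $\rho_tw\in W^{1,1}$. Since $\nabla\cdot(\mu u)=0$,
$$
\frac{\mathrm d}{\mathrm dt}\log\frac{\rho_t}{\mu}(x_t)=-\nabla\cdot f-f\cdot\nabla\log\mu=-\nabla\cdot w-w\cdot\nabla\log\mu .
$$
Taking expectations and integrating by parts gives the formula for $H'$. The residual in $L_T$ equals $w+\varepsilon\nabla\log(\rho_t/\mu)$. Expanding its square gives the identity. ∎

### A.2. Proof of Proposition 2

Write $\rho^*=\mu Y$. Then $Y$ is the bounded solution of
$$
\partial_tY+\mathbf a\cdot\nabla Y=\varepsilon\Delta Y,\qquad \mathbf a=\nabla V+u,\qquad Y(0,\cdot)=\rho^g/\mu .
$$
The maximum principle gives $e^{-2}\le Y\le e^2$.

In coordinates centered on an integral curve $\bar x(t)$ of $\mathbf a$, the first-order coefficient becomes $\mathbf a(t,\bar x(t)+x)-\mathbf a(t,\bar x(t))$. Since $\mathbf a(t,x)=x$ outside a bounded set, this coefficient and its derivatives are bounded on $|x|\le1$, uniformly over all such curves. Apply the interior parabolic Schauder estimates on time intervals of length at most one, using the $C^4$ initial data near $t=0$. They give $\sup_{t\ge0}\|Y(t,\cdot)\|_{C^3}\le C$, uniformly over $g\in\mathcal G_r$.

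Hence $f^g=u-\varepsilon\nabla\log Y$ is admissible and uniformly Lipschitz. It transports $\rho^g$ to $\rho^*$ with zero residual.

If $f^{\tilde g}$ transports $\rho^g$ instead of $\rho^{\tilde g}$, its residual is $\varepsilon\nabla\big((g-\tilde g)\circ\Phi_t^{-1}\big)$. This is bounded by $\varepsilon e^{\Lambda t}\|\nabla(g-\tilde g)\|_\infty$, which gives (4). ∎

### A.3. Rounding the network parameters

The depth is bounded, and so is each derivative of tanh. There is therefore $K\ge1$, polynomial in $P_n$ and $n$, such that
$$
|\nabla^j\mathcal N_\theta|\le K\quad(0\le j\le3),\qquad
|\partial_\theta\nabla^j\mathcal N_\theta|\le K(1+|x|)\quad(0\le j\le2).
$$
The spatial derivatives of $b$ of orders one to three are bounded. For $g\in\mathcal G_r$ we have $|s_0|\le C(1+|x_0|)$. Apply Grönwall's inequality to the state equation, to (2), and to their derivatives in $\theta$. For $t\le n$, this gives
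$$
|x_t|+|s_t|+|\partial_\theta x_t|\le e^{CKn}(1+|x_0|),\qquad
|\partial_\theta s_t|\le e^{CKn}(1+|x_0|)^2 .
$$
The residual is $\mathcal N_\theta(t,x_t)+\varepsilon s_t$, and the densities $\rho^g$ have uniformly bounded fourth moments. Hence $\sqrt{L_n}$ is $e^{CKn}$-Lipschitz in $\theta$, uniformly over $g\in\mathcal G_r$.

Rounding each parameter to a grid of mesh $e^{-CKn}/P_n$ thus changes $\sqrt{L_n}$ by at most $1$. The logarithm of the number of grid points is at most $CP_n(Kn+\log P_n)=e^{o(n)}$. ∎

## References

[1] M. Zhou, S. Osher, W. Li, Simulating Fokker–Planck equations via mean field control of score-based normalizing flows, arXiv:2506.05723.

[2] Z. Shen et al., Self-consistency of the Fokker–Planck equation, arXiv:2206.00860.

[3] N. M. Boffi, E. Vanden-Eijnden, Probability flow solution of the Fokker–Planck equation, arXiv:2206.04642.

[4] L. Li, S. Hurault, J. Solomon, Self-consistent velocity matching of probability flows, arXiv:2301.13737.

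[5] M. Zhou, W. Li, Parametric score-based normalizing flows for Fokker–Planck equations, arXiv:2612.42574.

[6] Y. Xu, Q. Li, Forward-Euler time-discretization for Wasserstein gradient flows can be wrong, arXiv:2406.08209.

[7] Y. Zhou, Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching, arXiv:2607.08757.

[8] H. Aref, Stirring by chaotic advection, J. Fluid Mech. 143 (1984).

[9] P. Boyland, H. Aref, M. Stremler, Topological fluid mechanics of stirring, J. Fluid Mech. 403 (2000).

[10] P. Boyland, Exponential growth in two-dimensional topological fluid dynamics, arXiv:1210.2697.

[11] J.-M. Gambaudo, É. Ghys, Commutators and diffeomorphisms of surfaces, Ergodic Theory Dynam. Systems 24 (2004).

[12] T. Ishida, Quasi-morphisms on the group of area-preserving diffeomorphisms of the 2-disk via braid groups, Proc. Amer. Math. Soc. Ser. B 1 (2014).

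[13] M. Brandenbursky, M. Marcinkowski, Entropy and quasimorphisms, arXiv:1707.06020.

[14] J.-M. Gambaudo, M. Lagrange, Topological lower bounds on the distance between area preserving diffeomorphisms, Bol. Soc. Brasil. Mat. 31 (2000).

[15] T. D. Drivas, T. M. Elgindi, I.-J. Jeong, Twisting in Hamiltonian flows and perfect fluids, arXiv:2305.09582.

[16] A. I. Shnirelman, The geometry of the group of diffeomorphisms and the dynamics of an ideal incompressible fluid, Mat. Sb. 128 (1985).

[17] Y. Eliashberg, T. Ratiu, The diameter of the symplectomorphism group is infinite, Invent. Math. 103 (1991).

[18] E. Dupont, A. Doucet, Y. W. Teh, Augmented neural ODEs, NeurIPS (2019).

[19] R. Holley, D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, J. Stat. Phys. 46 (1987).

[20] C. Series, The modular surface and continued fractions, J. London Math. Soc. 31 (1985).

[21] R. Brooks, Some remarks on bounded cohomology, in: Riemann Surfaces and Related Topics, Ann. of Math. Stud. 97 (1981).

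[22] A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959).

[23] R. S. Palais, Extending diffeomorphisms, Proc. Amer. Math. Soc. 11 (1960).

[24] J. Moser, On the volume elements on a manifold, Trans. Amer. Math. Soc. 120 (1965).
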